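# From Logic Programs Back to Dung Frameworks: Six Semantics at Once, and the Cost of Preserving Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive bipolar argumentation frameworks translate into logic programs so that six argumentation semantics match six classes of Partial Stable Models (PSMs). The standard translation from programs to Dung's Argumentation Frameworks (AFs) fails for the semi-stable semantics. We prove a converse for all six. For every finite propositional program there is one AF of polynomial size whose complete, grounded, preferred, stable, semi-stable and ideal extensions, restricted to the atoms, give exactly the corresponding PSMs. Several extensions may give the same model. The construction takes polynomial time for the first five semantics, and uses an NP oracle if the ideal semantics is included.

We then consider translations that induce an order isomorphism between complete extensions and PSMs, and show that their optimal size has exponent 2. For every $\varepsilon>0$, there are arbitrarily large frameworks of size $s$, with cyclic single-source supports, for which every such translation into an AF needs $s^{2-\varepsilon}$ arguments.

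**Keywords:** abstract argumentation, semi-stable semantics, partial stable models, succinctness

## 1 Introduction

Dung's Argumentation Framework (AF) describes a dispute by arguments and attacks (Dung 1995). Richer frameworks add supports, and let attacks and supports be attacked or supported in turn. Logic programming gives these frameworks a common semantics.

For AFs, the link between complete extensions and Partial Stable Models (PSMs) is due to Wu et al. (2009). Alfano et al. (2020) extended it to nine AF-based frameworks with acyclic supports. Each framework $\Delta$ has a program $P_\Delta$ whose PSMs are the complete extensions of $\Delta$, and five further semantics carry over. Alfano et al. (2024) removed the acyclicity assumption.

The opposite direction has been incomplete. The standard translation of programs into AFs does not match semi-stable extensions with least-undefined models (Caminada et al. 2015), and the correspondence of Nouioua and Boutouhami (2023) for AFs with necessities has the same exception.

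**Example 1** (after Caminada et al. 2015). Let $P$ consist of
$$a\leftarrow\neg b,\qquad b\leftarrow\neg a,\qquad c\leftarrow\neg c,\qquad c\leftarrow\neg c\wedge\neg a,\qquad d\leftarrow\neg d\wedge\neg b.$$
Its maximal PSMs are $\{a,\neg b\}$ and $\{\neg a,b,\neg d\}$, and only the second is least-undefined. The standard AF has one argument per rule. The argument of the fourth rule is defeated in the first model and undecided in the second. Hence both models give semi-stable extensions. □

The missing correspondence has been recovered by enriching the target formalism, for instance with acceptance conditions (Alcântara et al. 2019) or collective attacks (Alcântara et al. 2024). We show that plain AFs suffice.

A second question concerns size. Alfano et al. (2020) argue that $P_\Delta$ is more concise than the program obtained by first flattening $\Delta$ into an AF. They compare rule counts for one flattening, where the ratio is constant. We prove a nearly quadratic gap, for cyclic supports, against every flattening that preserves the inclusion order.

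**Contributions.**

- Every finite program is realized by one polynomial-size AF under all six semantics (Theorem 1). The same follows for recursive bipolar frameworks, including those with support cycles, collective attacks and collective necessary supports (Corollary 1). The correspondence is many-to-one, and the ideal semantics needs an NP oracle at construction time.
- Translations that are order isomorphisms exist in size $O(s^2)$ by a routine unfolding (Theorem 2). We prove that they need $s^{2-\varepsilon}$ arguments, already for single-source frameworks (Theorem 3). The bound is unconditional, and also holds for the number of rules when the target is a tight normal program.

Proofs are in Appendix A.

## 2 Preliminaries

All frameworks and programs are finite.

### 2.1 Argumentation Frameworks

An AF is a pair $\Lambda=\langle A,\Omega\rangle$ with $\Omega\subseteq A\times A$. Its size is $|A|+|\Omega|$. For $S\subseteq A$, the set $\mathrm{Def}(S)$ contains the arguments attacked by $S$, and $\mathrm{Acc}(S)$ those whose attackers all lie in $\mathrm{Def}(S)$.

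A set $S$ is a *complete* extension if $S=\mathrm{Acc}(S)$ and $S\cap\mathrm{Def}(S)=\emptyset$. Its *completion* is $\widehat S=S\cup\{\neg a\mid a\in \mathrm{Def}(S)\}$, and its *range* is $S\cup\mathrm{Def}(S)$. A complete extension is:

- *grounded* if it is the least one, and *preferred* if it is a maximal one;
- *stable* if its range contains all elements;
- *semi-stable* if it is preferred and has maximal range;
- *ideal* if it is the largest one contained in all preferred extensions.

### 2.2 Recursive Bipolar Argumentation Frameworks

A *Rec-BAF* is a tuple $\Delta=\langle A,\Sigma,\Pi,\mathbf s,\mathbf t\rangle$ of arguments, attack names, support names, and source and target maps. Let $U=A\cup\Sigma\cup\Pi$. Each attack or support $\gamma$ has a target $\mathbf t(\gamma)\in U$ and a nonempty source $\mathbf s(\gamma)\subseteq A$. We call $\Delta$ *single-source* if all sources are singletons, and put $\|\Delta\|=|U|+\sum_\gamma|\mathbf s(\gamma)|$.

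We describe the four interpretations RAFN, RAFD, ASAF and AFRAD of Alfano et al. (2020) by giving each element $X$ a set of *requirements* $(N,B)$.

- In RAFN and RAFD, an attack $\alpha$ on $X$ gives $(\{\alpha\}\cup\mathbf s(\alpha),\emptyset)$.
- In ASAF and AFRAD, it gives $(\{\alpha\},\emptyset)$. In addition, every attack $X$ has the requirement $(\emptyset,\{a\})$ for each $a\in\mathbf s(X)$.
- In RAFN and ASAF (necessary supports), a support $\beta$ with target $X$ gives $(\{\beta\},\mathbf s(\beta))$.
- In RAFD and AFRAD (deductive supports), supports have one source, and a support $\beta$ with source $X$ gives $(\{\beta\},\{\mathbf t(\beta)\})$.

For $S\subseteq U$, let $\mathrm{Def}(S)$ be the greatest set $Y$ in which every element has a requirement with $N\subseteq S$ and $B\subseteq Y$. Let $\mathrm{Acc}(S)$ be the least set $Y$ containing every element all of whose requirements satisfy $N\cap\mathrm{Def}(S)\ne\emptyset$ or $B\cap Y\neq\emptyset$.

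For single sources these are the recursive equations of Alfano et al. (2020). Taking the greatest solution for $\mathrm{Def}$ defeats self-supported elements, as proposed by Alfano et al. (2024). Extensions are defined as in Section 2.1.

### 2.3 Partial Stable Models

A *program* $P$ is a set of rules whose heads are atoms and whose bodies are conjunctions of clauses, that is, of disjunctions of literals. It is *normal* if every clause is a single literal. It is *tight* if the graph linking each head to its positive body atoms is acyclic. We write $At$ for its atoms and $\|P\|$ for the number of atom occurrences.

For $S\subseteq At$, let $\Gamma(S)$ be the least set $Y$ containing the head of every rule in which each clause has an atom of $Y$ or a literal $\neg q$ with $q\notin S$. A consistent set $M$ of literals has true atoms $pos(M)$, false atoms $neg(M)$ and *domain* $pos(M)\cup neg(M)$. It is a *PSM* (Przymusinski 1990; Saccà and Zaniolo 1990) if
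$$pos(M)=\Gamma(At\setminus neg(M)),\qquad At\setminus neg(M)=\Gamma(pos(M)).$$

The set $\mathcal{PS}(P)$ of PSMs corresponds to the complete semantics. The other five semantics correspond to the following PSMs.

| Semantics | PSMs |
|---|---|
| grounded | the least one (*well-founded*) |
| preferred | the maximal ones (*maximal-stable*) |
| stable | those with domain $At$ |
| semi-stable | the maximal ones with maximal domain (*least-undefined*) |
| ideal | the largest one below all maximal ones (*max-deterministic*) |

The program $P_\Delta$ has, for each $X\in U$, the rule
$$X\leftarrow\bigwedge_{(N,B)}\Big(\bigvee_{Y\in N}\neg Y\vee\bigvee_{Y\in B}Y\Big),$$
where $(N,B)$ ranges over the requirements of $X$. Its size is $O(\|\Delta\|)$. We call $\Delta$ *acyclic* if $P_\Delta$ is tight. For an AF $\Lambda$, the program $P_\Lambda$ has the rules $a\leftarrow\bigwedge_{(b,a)\in\Omega}\neg b$.

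**Proposition 1.** *For every AF or Rec-BAF $\Delta$ and each of the six semantics, $S\mapsto\widehat S$ is an order isomorphism from the extensions of $\Delta$ onto the corresponding PSMs of $P_\Delta$.*

This is the theorem of Alfano et al. (2020; 2024), with a straightforward extension to sets of sources.

## 3 From Logic Programs to Argumentation Frameworks

**Definition 1.** An AF whose arguments include $At$ *realizes* $P$ under a semantics if the completions of its extensions, restricted to $At$, are exactly the corresponding PSMs of $P$.

**Theorem 1.** *Let $P$ be a program with $n\ge2$ atoms, and let $D$ be a PSM contained in every maximal-stable model. From $P$ and $D$ one can compute in polynomial time an AF of size $O(n\|P\|\log n)$ that realizes $P$ under the complete, grounded, preferred, stable and semi-stable semantics. The completion of its ideal extension restricts to $D$.*

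Taking for $D$ the well-founded model gives a polynomial-time translation for five semantics. Taking the max-deterministic model gives all six. That model can be computed in polynomial time with an NP oracle, by Theorem 2 below and the corresponding result for ideal extensions (Dunne 2009).

**Corollary 1.** *For every Rec-BAF $\Delta$ there is an AF of size $O(\|\Delta\|^2\log\|\Delta\|)$ whose extensions, restricted to $U$, are exactly those of $\Delta$ under each of the six semantics.*

### 3.1 Networks

A *network* is a set of nodes, each with one equation. The equation sets the node equal to a conjunction or a disjunction of nodes and negated nodes. In nested formulas, every parenthesized subformula is a node of its own.

A *solution* assigns values $0<\mathsf u<1$ so that all equations hold, with $\wedge=\min$, $\vee=\max$ and $\neg\mathsf u=\mathsf u$. A node is *defined* if its value is not $\mathsf u$. We view solutions as sets of literals, so the six semantics apply to them.

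**Lemma 1.** *Every network has an AF of linear size, containing its nodes as arguments, whose complete extensions are order-isomorphic to its solutions by restriction. Each additional argument is defined exactly when some fixed node is.*

### 3.2 The Staged Network

In Example 1, whether an auxiliary argument is defined depends on the truth values of atoms, and not only on the domain. We confine this dependence to one stage, whose index is the size of the domain. A model with a larger domain then defines that stage entirely.

Let $W$ be the well-founded model. The network has a *switch* $z=z\vee\neg z$, stages $0,\dots,n$, and output nodes.

**Stages.** Stage $j$ has a set of *guess bits*, a Boolean circuit with output $ok_j$, and an *activation* node $a_j$. Each guess bit $g$ has a twin $g'$. The equations are
$$g=a_j\wedge\neg g',\qquad g'=a_j\wedge\neg g,\qquad a_j=\neg a_j\vee\Big(a_{j-1}\wedge ok_j\wedge\bigwedge_g(g\vee g')\Big),$$
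with $a_{-1}$ omitted.

Guess bits $t_{j,p},f_{j,p}$, for $p\in At$, list the true and false atoms of a set $M_j$ of literals. Stage 0 also has bits $t^*_p,f^*_p$ describing a set $M^*$, and one dummy bit that is not tested. Further bits hold certificates of membership in $\mathcal{PS}(P)$. The circuits test the following conditions.

- Stage 0: $M^*,M_0\in\mathcal{PS}(P)$ and $M^*\cup D\subseteq M_0$.
- Stage $j\geq1$: $M_j\in\mathcal{PS}(P)$, $|M_j|\ge j$ and $M_{j-1}\subseteq M_j$.

The last inclusion is tested by requiring the *comparison nodes* $t_{j-1,p}\wedge\neg t_{j,p}$ and $f_{j-1,p}\wedge\neg f_{j,p}$, which belong to stage $j$, to be false. The circuits contain no constants; where one is needed, we use $g\vee\neg g$ for a guess bit $g$ of the stage.

**Outputs.** An atom $p$ in the domain of $W$ is a constant node with its value in $W$. For the remaining atoms, put $p=t_p^*\vee z$ if $p$ is true in $D$, and $p=\neg f^*_p\wedge\neg z$ if $p$ is false in $D$. If $p$ is undefined in $D$, put
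$$o_{n,p}=t_{n,p},\qquad c_{j,p}=\neg f_{j,p}\wedge o_{j+1,p},\qquad o_{j,p}=t_{j,p}\vee c_{j,p}\qquad(j<n),$$
$$p=t^*_p\vee\big(\neg f^*_p\wedge(\neg z\vee(z\wedge o_{0,p}))\big).$$

**Example 2.** For the program of Example 1, take $D=\emptyset$. A maximal solution for $\{a,\neg b\}$ activates stages 0 to 2, and defines part of stage 3. A maximal solution for $\{\neg a,b,\neg d\}$ defines all of stage 3. Its range is strictly larger, as required. □

## 4 Order-Preserving Translations and Cyclic Supports

The AF of Theorem 1 may represent one model by many extensions. We now ask for a stronger correspondence.

**Definition 2.** A program $P'$ *mirrors* $P$ on a set $V$ of common atoms if there is an order isomorphism $\varphi:\mathcal{PS}(P)\to\mathcal{PS}(P')$ such that $M$ and $\varphi(M)$ agree on $V$ for all $M$. A framework mirrors $P$ if its program does.

Proposition 1 gives an isomorphism of this kind. Such an isomorphism automatically preserves the grounded, preferred and ideal semantics.

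**Theorem 2.** *For every program $P$ with $n$ atoms, one can compute in polynomial time an AF of size $O(n\|P\|)$ that mirrors $P$ on $At$ and realizes it under the stable semantics.*

The proof is the usual unfolding of a least fixpoint. For the stable semantics alone, positive loops can be removed with only logarithmic overhead (Janhunen 2004). The next theorem rules this out for mirroring.

**Theorem 3.** *For every $\varepsilon>0$ and each of RAFN, RAFD, ASAF and AFRAD, there are arbitrarily large single-source frameworks $\Delta$ such that every tight normal program mirroring $P_\Delta$ on the arguments of $\Delta$ has at least $\|\Delta\|^{2-\varepsilon}$ rules.*

*In particular, every AF that mirrors $P_\Delta$ on these arguments has at least $\|\Delta\|^{2-\varepsilon}$ arguments, and every acyclic Rec-BAF that does so has size $\Omega(\|\Delta\|^{2-\varepsilon})$.*

The hard frameworks detect cycles among accepted supports. A tight program mirroring them can be turned into a *definite* program, that is, a normal program without negation, for the same task. We say that a definite program $H$ *detects cycles* in a directed graph $G$ if its atoms include the edges of $G$ and an atom $o$, and, for every set $C$ of edges, $o$ is in the least model of $H\cup C$ exactly when $C$ contains a cycle.

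**Theorem 4.** *Fix $w\ge5$. For arbitrarily large $n$ there is a directed graph $G$ with $O(n^{w+2})$ vertices and edges such that every definite program detecting cycles in $G$ has more than $n^{2w-2}$ atoms, or more than $n^{2w-2}$ rules with at least two body atoms.*

The proof follows the outline of the fusion method (Razborov 1989; Karchmer 1993), whose link with cyclic circuits is described by Cavalar and Oliveira (2025). Random tables indexed by pointers, and the fixing of coordinates until a family is spread out, come from lifting theorems (Raz and McKenzie 1999; Garg et al. 2018; Lovett et al. 2022). The encoding of ranks uses the idea of secret sharing by Chinese remaindering (Asmuth and Bloom 1983).

## 5 Discussion and Future Work

Proposition 1 and Theorem 1 show that programs, Rec-BAFs and AFs simulate one another in polynomial size under all six semantics together. This does not conflict with the negative result of Caminada et al. (2015), which concerns one fixed translation. Guessing and checking inside an AF is a standard device (Dimopoulos and Torres 1996), and translations with auxiliary arguments between pairs of semantics were studied by Dvořák and Woltran (2011). The step added here is the indexing of stages by domain size, which makes maximal ranges and maximal extensions behave correctly in the same AF.

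Theorems 2 and 3 quantify the advantage of translating frameworks directly into programs. The program $P_\Delta$ has linear size, whereas an order-preserving flattening may need nearly quadratic size. The lower bound uses order preservation, and we do not claim it for the weaker notion of Definition 1.

Two questions remain open. Can the NP oracle be avoided when all six semantics are required? Can a polynomial-size AF both mirror a program and realize it under the semi-stable semantics?

## Appendix A: Proofs

We use the following three-valued form of a fact due to Fages (1994).

**(F)** *In a PSM, the value of each atom is the maximum of the values of its rule bodies. For tight programs, this property characterizes PSMs.*

Indeed, the property says that $pos(M)$ and $At\setminus neg(M)$ are fixpoints of the operators whose least fixpoints are $\Gamma(At\setminus neg(M))$ and $\Gamma(pos(M))$. In a tight program these operators have unique fixpoints, by induction along the dependency graph.

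### A.1 Proposition 1 and Lemma 1

*Proof of Proposition 1.* Complementing the definition of $\mathrm{Def}$ gives $U\setminus\mathrm{Def}(S)=\Gamma(S)$. The definition of $\mathrm{Acc}$ gives $\mathrm{Acc}(S)=\Gamma(U\setminus\mathrm{Def}(S))$. Both identities also hold for AFs, with $U=A$. Hence the PSMs are exactly the completions of complete extensions.

Since $\mathrm{Def}$ is monotone, completion preserves and reflects inclusion. It also turns ranges into domains. The six semantics are defined from these two notions. □

*Proof of Lemma 1.* Use one argument for each literal $x$ and $\neg x$. If $x$ is a conjunction, it is attacked by the complements of its conjuncts, and it attacks $\neg x$. If $x$ is a disjunction, then $\neg x$ is attacked by the disjuncts, and it attacks $x$.

By Proposition 1 and (F), complete extensions are the assignments in which $x$ and $\neg x$ have opposite values and the equation of $x$ holds. □

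### A.2 Theorem 1

**Size.** We use level numbers as certificates, as in Janhunen (2004). A set $Y$ equals $\Gamma(S)$ exactly when:

- it satisfies the closure condition defining $\Gamma(S)$; and
- its atoms can be given levels in $\{0,\dots,n\}$ so that each $p\in Y$ heads a rule in which every clause contains an atom of $Y$ of smaller level, or some $\neg q$ with $q\notin S$.

A PSM is certified by two such numberings. Thus each stage has size $O(\|P\|\log n)$. The outputs have size $O(n^2)$, and $W$ is computable in polynomial time. By Lemma 1 it remains to prove the semantic claims for the network.

**Solutions.** The switch takes the value $1$ or $\mathsf u$. The node $a_j$ is $1$ if its inner conjunction is $1$, and is $\mathsf u$ otherwise. Call stage $j$ *active* if $a_j=1$.

In an active stage all guess bits are defined, $ok_j=1$, and the previous stage, if any, is active. In an inactive stage, neither $g$ nor $g'$ can be $1$. Therefore neither can be $0$, and both are $\mathsf u$.

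So a solution determines a value of $z$ and a possibly empty *run*: Boolean values for the guess bits of stages $0,\dots,r$ that pass all tests. Conversely, any value of $z$ in $\{1,\mathsf u\}$ and any run determine exactly one solution. They fix the guess bits, twins and activation nodes, and all other nodes are computed acyclically from these and $z$.

The connectives preserve defined values when more inputs become defined. Hence one solution is contained in another exactly when its switch is no more defined and its run is a prefix of the other run.

**Outputs.** For a nonempty run we have $M^*\subseteq M_0\subseteq\dots\subseteq M_r$ and $D\subseteq M_0$. Let $p$ be undefined in $D$. Downward induction shows that $o_{j,p}=\mathsf u$ for inactive $j$, and that $o_{j,p}$ is the value of $p$ in $M_r$ for active $j$. The subformula $\neg z\vee(z\wedge o_{0,p})$ equals $o_{0,p}$ if $z=1$, and equals $\mathsf u$ otherwise.

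Substituting in the output equations, the restriction of a solution to $At$ is:

| | empty run | run with last stage $r$ |
|---|---|---|
| $z=\mathsf u$ | $W$ | $M^*$ |
| $z=1$ | $D$ | $M_r$ |

**Complete and grounded semantics.** All four entries are PSMs. Every PSM occurs as $M^*$: take for $M_0$ a maximal-stable model above it, which contains $D$. The least solution has $z=\mathsf u$ and an empty run, so it gives $W$.

**Preferred semantics.** The empty run can always be extended. A run with last stage $r$ can be extended exactly when some PSM containing $M_r$ has at least $r+1$ literals. Since $|M_r|\ge r$, a solution is maximal exactly when $z=1$, its run is nonempty, $M_r$ is maximal-stable and $|M_r|=r$.

Every maximal-stable $M$ arises in this way, from $M^*=M_0=\dots=M_{|M|}=M$.

**Stable semantics.** A solution defining all nodes gives a PSM with domain $At$. Conversely, a maximal solution for such a PSM has $r=n$, so it defines all nodes.

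**Ideal semantics.** Changing the dummy bit of a nonempty run gives another run, which extends to a maximal solution. So no solution with a nonempty run lies below all maximal solutions. The solution with $z=1$ and an empty run does lie below them all, and it gives $D$.

**Semi-stable semantics.** Consider a maximal solution $\mathcal S$ giving $M$, and let $r=|M|$. Its defined nodes satisfy the following.

1. The switch and all nodes of stages $0,\dots,r$ are defined.
2. No node of a stage $j\ge r+2$ is defined. Indeed, such a stage contains no constants, and reads only its own nodes and the undefined guess bits and activation node of stage $j-1$.
3. If $p$ is undefined in $M$, none of its output nodes is defined.
4. If $p$ is defined in $D$, its single output node is defined.
5. If $p$ is defined in $M$ but not in $D$, then $o_{j,p}$ and $c_{j,p}$ are undefined for $j>r$. All its other output nodes are defined, except possibly $c_{r,p}$.

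Suppose that $M$ is not least-undefined. Take a maximal-stable $M'$ with strictly larger domain, and a maximal solution $\mathcal S'$ giving it. Then $|M'|\ge r+1$. By 1–5, every node defined in $\mathcal S$ is defined in $\mathcal S'$, and $\mathcal S'$ defines an additional atom. So $\mathcal S$ is not semi-stable.

Now suppose that $M$ is least-undefined. If $r=n$, then $\mathcal S$ defines all nodes and is semi-stable. Otherwise, choose a semi-stable solution $\mathcal S'$ that defines all nodes defined in $\mathcal S$, and let it give $M'$. The domain of $M'$ contains that of $M$, so the two domains are equal. Thus $\mathcal S'$ also has last active stage $r$.

In both solutions, the comparison node $t_{r,p}\wedge\neg t_{r+1,p}$ is defined exactly when $t_{r,p}=0$. Hence $pos(M')\subseteq pos(M)$. The other comparison nodes give $neg(M')\subseteq neg(M)$. As the domains are equal, $M'=M$. So $M$ is given by a semi-stable solution. □

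Corollary 1 follows by applying the theorem to $P_\Delta$ and using Proposition 1.

### A.3 Theorem 2

Introduce nodes $p^{(0)},\dots,p^{(n)}$ for each atom $p$, with $p^{(0)}=0$ and $p=p^{(n)}$. Let $p^{(i+1)}$ be the disjunction of the bodies of the rules for $p$, with each positive literal $q$ replaced by $q^{(i)}$. The network has size $O(n\|P\|)$.

An assignment $M$ to the atoms determines the other nodes acyclically and monotonically, and defines them all if $M$ has domain $At$. By induction, $p^{(i)}=1$ exactly when $p$ is in the $i$-th iterate leading to $\Gamma(At\setminus neg(M))$. Likewise, $p^{(i)}\ne0$ exactly when $p$ is in the $i$-th iterate leading to $\Gamma(pos(M))$.

Both iterations converge within $n$ steps. So the equations $p=p^{(n)}$ hold exactly when $M$ is a PSM. Apply Lemma 1. □

### A.4 Theorem 3, assuming Theorem 4

**The framework.** Let $G$ be the graph of Theorem 4. Form $G^+$ by adding a vertex $u$ and an edge from every vertex of $G$ to $u$.

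The arguments of $\Delta$ are the vertices of $G^+$, an argument $o$, and two arguments $e,\bar e$ for each edge $e$ of $G$. Each edge $e=(v,v')$ of $G^+$ gives a support $\beta_e$. It goes from $v$ to $v'$ if supports are necessary, and from $v'$ to $v$ if they are deductive. In both cases $v'$ gets the requirement $(\{\beta_e\},\{v\})$. For each edge $e$ of $G$, the arguments $e$ and $\bar e$ attack each other, and $\bar e$ attacks $\beta_e$. Finally, $u$ attacks $o$. Then $\|\Delta\|=O(n^{w+2})$.

In every PSM, each attack is true (RAFN, RAFD) or has the value of its source (ASAF, AFRAD). By (F), $\beta_e$ has the value of $e$ for edges of $G$, the supports of the new edges are true, and $o$ has the value of $\neg u$. A vertex is false exactly when it is reachable from a cycle, with the cycle and the path both using true supports. Consequently:

(i) In every PSM, $o$ is true exactly when the true edges contain a cycle.

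For a set $C$ of edges of $G$, define $M_C$ as follows. Make $e$ true and $\bar e$ false for $e\in C$, and leave both undefined otherwise. Give attacks, supports, $o$ and the false vertices their values as just described. Make a vertex true if it is not reachable in $G^+$ from any cycle. The two PSM equations hold directly, so:

(ii) $M_C$ is a PSM whose true edges are $C$, and $M_C$ increases with $C$.

**The definite program.** Let $P'$ be a tight normal program with $s$ rules that mirrors $P_\Delta$ through $\varphi$. Atoms heading no rule are always false and can be eliminated, so we may assume that $P'$ has at most $s$ atoms. The edges and $o$ remain, since each is true in some PSM.

The program $H$ has one atom for each literal of $P'$ and one for each rule $\rho$ of $P'$. Its rules are:

- the rules of $P'$, with literals read as atoms;
- $\rho\leftarrow l$, whenever the complement of $l$ is in the body of $\rho$;
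- $\neg p\leftarrow\rho_1\wedge\dots\wedge\rho_h$, where $\rho_1,\dots,\rho_h$ are the rules for $p$;
- $l\leftarrow e$, for each edge $e$ and each $l\in\varphi(M_{\{e\}})$.

It has at most $3s$ atoms and at most $2s$ rules with two or more body atoms.

For a set $I$ of literals, let $\Phi(I)$ be the set of literals derived from $I$ in one round by the first three groups. Thus $p\in\Phi(I)$ if some body for $p$ is contained in $I$, and $\neg p\in\Phi(I)$ if every such body has a literal whose complement is in $I$. The operator $\Phi$ is monotone, and by (F) its consistent fixpoints are the PSMs of $P'$.

Fix $C$, and let $I$ be the set of literals in the least model of $H\cup C$. The set $\varphi(M_C)$ is a fixpoint of $\Phi$ whose true edges are $C$. By (ii) and monotonicity of $\varphi$, it contains $I_0=\bigcup_{e\in C}\varphi(M_{\{e\}})$. Hence $I\subseteq\varphi(M_C)$. So $I$ is consistent, its true edges are $C$, and $I=I_0\cup\Phi(I)$.

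Since $I_0$ is a union of fixpoints, $I_0\subseteq\Phi(I_0)\subseteq\Phi(I)$. Therefore $I=\Phi(I)$, and $I$ is a PSM of $P'$. By (i), $o\in I$ exactly when $C$ contains a cycle.

Theorem 4 now gives $3s>n^{2w-2}$. Choose $w$ with $(2w-2)/(w+2)>2-\varepsilon$, and take $n$ large.

The program of an AF is tight and normal, with one rule per argument. The program of an acyclic Rec-BAF $\Delta'$ becomes tight and normal if each clause is replaced by a fresh atom having one rule per literal. By (F) this preserves the ordered set of PSMs, and it uses $O(\|\Delta'\|)$ rules. □

### A.5 Theorem 4

The notation of this subsection is local. Fix the constants
$$\kappa=w^5,\qquad \ell=w+4w\kappa^2,\qquad k=2\ell+1.$$
Let $b$ be a sufficiently large integer, and put
$$n=b^{w^4},\qquad\lambda=nb^{w^2},\qquad m=\lambda b^2.$$
Then $n^w=b^\kappa$, $\lambda^w<b^{2\kappa}$ and $m^{w+1}\le n^{w+2}$. Implicit constants depend only on $w$.

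Given a small definite program $H$ detecting cycles, we shall construct a model of $H$ that contains a cycle but not $o$.

#### The graph and its acyclic subgraphs

*Positions* are the numbers $1,\dots,k$, arranged cyclically. An *arc* is a set of between $w$ and $k-1$ consecutive positions. It is *short* if it has at most $\ell$ positions. The *window* $\omega_i$ is $\{i,\dots,i+w-1\}$.

A vertex of $G$ assigns a *pointer* in $[m]=\{1,\dots,m\}$ to each position of a window. An edge is an assignment to $\omega_i\cup\omega_{i+1}$, and leads from its restriction to $\omega_i$ to its restriction to $\omega_{i+1}$. So $G$ has $km^w$ vertices and $km^{w+1}$ edges. Each $x\in[m]^k$ gives a cycle $C_x$, and its restriction $x_B$ to an arc $B$ gives a path.

The moduli $r_i=1+i\,k!\,n$ are pairwise coprime, and lie between $n$ and $\bar r=(k+1)!\,n$. Put
$$q_i=\prod_{j\in\omega_i}r_j,\qquad q=\bar r^{\,w},\qquad Q=4kq,\qquad\Theta=Q/n^w+1.$$
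Note that $n^w\le q_i\le q$, and that $\Theta$ is a constant.

A *step* is a number $1+ab^e$ with $0\le a<b$ and $0\le e<\kappa$. Steps are at most $n^w$. By base-$b$ expansion, $\kappa+\xi$ is a sum of exactly $\kappa$ steps whenever $0\le\xi<n^w$.

A *mode* is a tuple $(\theta,d_1,\dots,d_{w-1})$, where $0\le\theta<\Theta$ and the $d_j$ are steps. Identify the set of modes with a cyclic group. A *letter* at position $i$ consists of a residue modulo $r_i$ and $w$ group elements, called *shares*, one for each window containing $i$. The set $L_i$ of these letters has size $O(nb^{w(w-1)})$, so $|L_i|\le\lambda$. Write $L_I=\prod_{i\in I}L_i$.

Given letters on $\omega_i$, the mode of the window is the sum of its $w$ shares. Its *profile* is the unique integer sequence $(h_0,\dots,h_{w-1})$ such that:

- $h_j-h_{j-1}=d_j$ for $1\le j<w$;
- $h_j$ has the residue given at position $i+j$;
- $\theta q_i\le h_0<(\theta+1)q_i$.

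Existence and uniqueness follow from the Chinese remainder theorem. The *rank* of the window is $h_0$. Every sequence in $[0,Q]$ that has the given residues, and whose differences are steps, is the profile for some mode.

For an arc $B$, the *slack* of a word in $L_B$ is $-\infty$ unless the ranks of the successive windows in $B$ increase strictly. If they do, it is the minimum of $\min(h,Q-h)$ over all entries $h$ of their profiles. Restricting a word to a smaller arc cannot decrease its slack.

A *table* $y$ consists of functions $y_i:[m]\to L_i$. It turns an assignment $x_I$ of pointers into a word $y(x_I)\in L_I$, and so gives a rank to each vertex. Let $G_y$ be the set of edges along which the rank increases strictly. It is acyclic. Random tables are always uniform.

#### Three preliminary lemmas

**Lemma 2.** *Let $B$ be an arc, and let $J\subseteq B$ contain no window. Fix any letters on $J$, and choose the other letters on $B$ uniformly. The slack is at least $kq$ with probability at least $\Theta^{-k}$.*

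*Proof.* Each window in $B$ has a share outside $J$. So the modes are independent and uniform, even after conditioning on all residues. Condition also on their steps.

Number the windows $\iota=0,1,\dots$ in order. For window $\iota$, some value of $\theta$ puts the rank in $[(k+\iota)q,(k+\iota+1)q)$. If all windows get such a value, the ranks increase and all profile entries lie in $[kq,3kq]$. □

**Lemma 3.** *Let $B\subseteq B'\subseteq B^*$ be arcs, where $B'$ adds $\kappa$ positions to each end of $B$. Let $1\le j\le w-1$ and $\tau\ge0$, and let $\zeta\in L_B$ have slack at least $\tau+n^{j+1}$. There is a random extension $Z\in L_{B^*}$ of $\zeta$ that always has slack at least $\tau$ and satisfies*
$$\tfrac14\le|L_I|\Pr[Z_I=c]\le4$$
*for all $I\subseteq B^*\setminus B'$ with $|I|\le j$ and all $c\in L_I$.*

*Proof.* Choose $\xi,\xi'$ independently and uniformly from $\{0,\dots,\bar r^{\,j}-1\}$. Continue the profile of the last window of $B$ to the right, one number per position. Use $\kappa$ steps with sum $\kappa+\xi$, and then steps equal to 1. Continue the profile of the first window to the left in the same way, subtracting steps and using $\xi'$.

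Each continuation moves by at most $\bar r^{\,j}+k\le n^{j+1}$. So all new numbers lie in $[\tau,Q-\tau]$.

Give each new position the residue of its number. Give each new window in $B^*$ the mode whose profile is its part of the continued sequence. Such a window has a new position, so its new shares can be chosen with the required sum. Choose them uniformly subject to that sum, independently for different windows. Choose all remaining new shares uniformly. The resulting word has slack at least $\tau$.

A window in $B^*$ that meets $I$ has only new positions, since $\kappa\geq w$. It is not contained in $I$, since $|I|<w$. Hence the shares on $I$ are uniform and independent of $\xi,\xi'$.

On the right of $B'$, the residues are those of $\xi$ plus fixed numbers. The product of the moduli involved is at most $\bar r^{\,j}$. So each vector of residues has between half and twice its uniform probability. The same holds independently on the left. □

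**Lemma 4.** *Let $K$ be a set of positions, and let $X\in[m]^K$ and $Z\in L_K$ be random. Suppose that, for every nonempty $I\subseteq K$,*
$$\max_c\Pr[X_I=c]\cdot|L_I|\max_{c'}\Pr[Z_I=c']\le\eta.$$
*For every integer $d\ge1$, the probability that a random table maps no point of the support of $X$ into the support of $Z$ is at most $((2d)^k\eta)^d$.*

*Proof.* First let $d=1$. Put $F(y)=|L_K|\sum_x\Pr[X=x]\Pr[Z=y(x)]$, which has expectation 1. A pair $x,x'$ agreeing exactly on $I$ contributes
$$\Pr[X=x]\Pr[X=x']\;|L_I|\sum_c\Pr[Z_I=c]^2$$
to the expectation of $F^2$. The pairs with $I=\emptyset$ contribute at most 1 in total, and those with a given nonempty $I$ at most $\eta$. Chebyshev's inequality gives $\Pr[F=0]\le2^k\eta$.

For general $d$, colour every pair (position, pointer) independently and uniformly with one of $d$ colours. Apply the first case to the alphabets $L_i\times[d]$, with $Z$ carrying one fixed colour at all positions. It shows that the points $x$ entirely of that colour all fail with probability at most $(2d)^k\eta$.

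So, for some colouring, the average of these $d$ failure probabilities is at most $(2d)^k\eta$. For this colouring the $d$ events depend on disjoint entries of the table and are independent. The inequality of arithmetic and geometric means completes the proof. □

#### Marked atoms

Suppose that $H$ detects cycles in $G$, has at most $n^{2w-2}$ atoms, and has at most $n^{2w-2}$ rules with two or more body atoms. For an atom $p$, let $T_p$ be the set of tables $y$ such that $p$ is not in the least model of $H\cup G_y$. Then $T_o$ contains all tables. For each rule, the set $T_p$ of its head is contained in the union of the sets of its body atoms.

A *cell* is a set $T_p\cap\{y\mid y(x_B)=\zeta\}$, for some atom $p$, arc $B$, assignment $x_B$ and word $\zeta$. There are at most $b^\gamma$ cells, for a constant integer $\gamma$. Put $\epsilon_0=b^{-\gamma-1}$.

Start with the set $\mathcal Y$ of all tables. While some cell meets $\mathcal Y$ in a nonempty set of probability less than $\epsilon_0$, remove that cell from $\mathcal Y$. Each cell is removed at most once. At the end $\Pr[\mathcal Y]\ge1-1/b$, and:

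(∗) Every cell meets $\mathcal Y$ in the empty set or in a set of probability at least $\epsilon_0$.

Let $\sigma_p(x_B)$ be the largest slack of $y(x_B)$ over $y\in T_p\cap\mathcal Y$, or $-\infty$ if there is no such $y$. It cannot increase when the arc grows. For a rule $\rho$, let $\sigma_\rho$ be the maximum of $\sigma_p$ over its body atoms, or $-\infty$ if the body is empty. The head $p$ of $\rho$ satisfies $\sigma_p\le\sigma_\rho$.

For $x\in[m]^k$ and an integer $0\le\tau<kq$, call $p$ *marked* at $(x,\tau)$ if $\sigma_p(x_B)<\tau$ for some short arc $B$.

Every edge $e$ of $C_x$ is marked: for $y\in T_e$ we have $e\notin G_y$, so the corresponding word has slack $-\infty$. The atom $o$ is never marked, by Lemma 2 with $J=\emptyset$ and the inequality $\Theta^{-k}>1/b$.

Call a rule *violated* at $(x,\tau)$ if its body atoms are marked and its head is not. Rules with at most one body atom are never violated. It suffices to find $(x,\tau)$ at which no rule is violated. The marked atoms then form a model of $H\cup C_x$ without $o$, a contradiction.

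**Lemma 5.** *If $T_p\cap\mathcal Y\ne\emptyset$, there is a set $V_p$ of $O((\log b)^k)$ vertices that meets $C_x$ whenever $p$ is marked at some $(x,\tau)$.*

*Proof.* Choose $d=O(\log b)$ with $d\geq2$ and $(1-\Theta^{-k})^d<\epsilon_0$. Fix a short arc $B$. Among the paths $x_B$ with $\sigma_p(x_B)<kq$, take a maximal vertex-disjoint family.

View its members as sets of pairs (position, pointer). The sunflower lemma (Erdős and Rado 1960) says that any family of more than $k!\,d^k$ sets of equal size at most $k$ contains $d$ sets with a common pairwise intersection. Suppose that our family is this large. The common intersection contains no window, because the paths are vertex-disjoint.

Condition on the table entries in that intersection. The $d$ words become independent, and by Lemma 2 each has slack at least $kq$ with probability at least $\Theta^{-k}$. For $y\in T_p\cap\mathcal Y$, none of them does. Thus $\Pr[T_p\cap\mathcal Y]<\epsilon_0$, contradicting (∗).

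So the family has at most $k!\,d^k$ paths. Let $V_p$ consist of the vertices of these families, over all short arcs. Maximality gives the claim. □

Fix a window, and let $B_R$ be obtained by adding $R\kappa$ positions to each of its ends. These arcs are short for $0\le R\le2w\kappa$.

**Lemma 6.** *Fix a rule $\rho$, a value $\tau$, integers $1\le j\le w-1$ and $0\le R_0\le2(w-1)\kappa$, and an assignment $a$ of pointers to $B_{R_0}$. Let $\mathcal F$ be the set of $x\in[m]^k$ extending $a$ such that all body atoms of $\rho$ are marked at $(x,\tau)$ and*
$$\sigma_\rho(x_{B_{R_0+2\kappa}})\ge\tau+n^{j+1}.$$
*Then $\mathcal F$ has density less than $\lambda^{-j}$ among the extensions of $a$.*

*Proof.* Suppose not. For a partial assignment $a'$ extending $a$, let $\mu(a')$ be the density of $\mathcal F$ among the extensions of $a'$.

Consider triples $(R,J,a')$, where $R_0\le R\le R_0+2\kappa$, the set $J$ of positions is disjoint from $B_R$, and $a'$ extends $a$ to $B_R\cup J$. Choose a triple maximizing
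$$\mu(a')\,b^{-(R-R_0)}\lambda^{-|J|}.$$
The maximum is at least $\lambda^{-j}$, so
$$1\ge\mu(a')\ge\lambda^{|J|-j}\,b^{R-R_0}.\tag{1}$$
Hence $|J|\le j$. Since $\lambda^w<b^{2\kappa}$, also $R<R_0+2\kappa$.

By averaging, a partial assignment can be extended to further positions without decreasing $\mu$. It follows that $J$ is disjoint from $B_{R+1}$. Otherwise, extending $a'$ to $B_{R+1}$ and replacing $J$ by $J\setminus B_{R+1}$ would increase the maximized quantity by a factor of at least $\lambda/b$.

Let $I$ be disjoint from $B_R\cup J$, and put
$$g(I)=\min(|I\setminus B_{R+1}|,\ j-|J|).$$
For every assignment $c$ to $I$,
$$\mu(a'\cup c)\le b\,\lambda^{g(I)}\mu(a').\tag{2}$$
For the first term of the minimum, extend $a'\cup c$ to $B_{R+1}$, add $I\setminus B_{R+1}$ to $J$, and use maximality. For the second, use (1) and $\mu\le1$.

Some member of $\mathcal F$ extends $a'$, so $\sigma_\rho(a'_{B_R})\ge\tau+n^{j+1}$. Choose a body atom $p$ and a table $y_0\in T_p\cap\mathcal Y$ such that $\zeta=y_0(a'_{B_R})$ has slack at least $\tau+n^{j+1}$.

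For each $x\in\mathcal F$ extending $a'$, the atom $p$ is marked through some short arc. This arc and $B_{R+1}$ together omit a position, because $2\ell<k$. So there is one arc $B^*\supseteq B_{R+1}$, of length $k-1$, such that
$$\sigma_p(x_{B^*})<\tau\tag{3}$$
for at least a fraction $1/k$ of these $x$.

Put $K=B^*\setminus(B_R\cup J)$. Let $X$ be the restriction to $K$ of a uniformly chosen $x\in\mathcal F$ that extends $a'$ and satisfies (3). By (2), for $I\subseteq K$,
$$\Pr[X_I=c]\le kb\,\lambda^{g(I)}m^{-|I|}.\tag{4}$$

Apply Lemma 3 to $\zeta$ and $B_R\subseteq B_{R+1}\subseteq B^*$, obtaining $Z$. Let $J'=J\cap B^*$. Every value $c_0$ of $Z_{J'}$ has positive probability.

Given $I\subseteq K$, choose $I_0\subseteq I\setminus B_{R+1}$ of size $g(I)$. Applying Lemma 3 to $J'$ and to $I_0\cup J'$ shows that each value of $Z_{I_0}$ has conditional probability at most $16/|L_{I_0}|$. Therefore
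$$|L_I|\Pr[Z_I=c'\mid Z_{J'}=c_0]\le16\,\lambda^{|I|-g(I)}.\tag{5}$$
For nonempty $I$, the product of the bounds (4) and (5) is $16kb(\lambda/m)^{|I|}\le16k/b$.

Now condition on the functions $y_i$ for $i\in B_R\cup J$, in any way such that $y(a'_{B_R})=\zeta$. The functions at the positions of $K$ remain independent and uniform. Apply Lemma 4 with $d=\gamma+2$ to $X$ and to $Z_K$ conditioned on $Z_{J'}=y(a'_{J'})$.

Except with probability $O(b^{-\gamma-2})<\epsilon_0$, some $x$ satisfying (3) has $y(x_{B^*})$ in the support of $Z$. That word has slack at least $\tau$, so (3) forces $y\notin T_p\cap\mathcal Y$.

Thus the cell $T_p\cap\{y\mid y(a'_{B_R})=\zeta\}$ meets $\mathcal Y$ in a set of probability less than $\epsilon_0$. This set contains $y_0$, contradicting (∗). □

#### Conclusion of the proof

Choose $x\in[m]^k$ and $\tau\in\{0,\dots,kq-1\}$ uniformly and independently. Fix a rule $\rho$ that is violated for some choice. Its head is then unmarked, so some body atom $p$ has $T_p\cap\mathcal Y\ne\emptyset$. Fix one such $p$.

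Whenever $\rho$ is violated, $C_x$ passes through a vertex $v\in V_p$, by Lemma 5. Form the arcs $B_R$ around the window of $v$, and put
$$\delta_R=\sigma_\rho(x_{B_R})-\tau.$$
Since the head is unmarked, $\delta_R\ge0$ for $0\le R\le2w\kappa$. These numbers are nonincreasing in $R$, and are at most $Q/2<n^{w+1}$.

Define the *scale* of $\delta\geq0$ as the largest $j\ge0$ with $n^{j+1}\le\delta$, or as 0 if there is none. The $w+1$ numbers $\delta_0,\delta_{2\kappa},\dots,\delta_{2w\kappa}$ have nonincreasing scales in $\{0,\dots,w-1\}$. So two consecutive ones, $\delta_{R_0}$ and $\delta_{R_0+2\kappa}$, have the same scale $j$.

For fixed $v$, $R_0$ and $j$, we bound the probability of this event in three steps.

1. The cycle $C_x$ passes through $v$ with probability $m^{-w}$.
2. Given $x_{B_{R_0}}$, the condition $0\le\delta_{R_0}<n^{j+2}$ holds for at most a fraction $n^{j+2}/(kq)\le n^{j+2-w}$ of the values $\tau$.
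3. Given $x_{B_{R_0}}$ and $\tau$, the remaining conditions hold with probability at most $\lambda^{-j}\le n^{-j}$. This is Lemma 6 for $j\ge1$, and is trivial for $j=0$.

Summing over $v$, $R_0$ and $j$, and using $m\ge nb$, we obtain
$$\Pr[\rho\text{ is violated}]\le w^2\,|V_p|\,m^{-w}n^{2-w}=O\big((\log b)^k\,b^{-w}\big)\,n^{2-2w}<n^{2-2w}.$$
At most $n^{2w-2}$ rules can be violated at all. Hence some $(x,\tau)$ violates none, which gives the required contradiction. □
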